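# UNLABELED SENSING WITH FULL-SPARK MATRICES: LINEARLY MANY SOLUTIONS IN EVERY FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the order of $N$ linear samples of a $K$-dimensional signal is lost, several signals may explain the data. The geometrical reconstruction algorithm of Elhami et al. finds them among roughly $N^K$ candidates, and for an odd number of equally spaced vectors in the plane, $2N$ candidates survive. We show that this linear growth is the worst possible in every fixed dimension, provided that any $K$ rows of the real sampling matrix are independent. There are then at most $C^K K!\,N$ solutions, and the factor $K!$ cannot be avoided uniformly in $N$. The count remains linear when a fixed fraction of the samples is missing, and it becomes a covering bound under bounded noise. For almost every signal, with complete noiseless data and $N$ large in terms of $K$, we obtain the bound $2\lfloor K/2\rfloor N$. Unit-norm tight frames attain it for infinitely many $N$.

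***Index Terms***— Unlabeled sensing, Full-spark frames, Incidence geometry, List recovery

## 1. INTRODUCTION

Imagine a set of sensors that report their readings of a field but not their identities. The receiver knows the sampling matrix $\Phi\in\mathbb R^{N\times K}$ and sees the entries of $\Phi x$ in an unknown order. This is the *unlabeled sensing* problem. A random $\Phi$ with $N\ge 2K$ almost surely determines every $x$ [2]. In practice, the matrix may be imposed by the sensor layout and may be highly symmetric. The receiver can then only hope for a list of signals, and we ask how long this list can be.

Elhami, Scholefield, Béjar Haro and Vetterli [1] compute the list with their *geometrical reconstruction* (GR) algorithm, in time $O(KN^{K+1})$. It assigns $K$ samples to $K$ rows in all possible ways, solves each square system, and tests the candidates against the other samples. It therefore presupposes that any $K$ rows are independent, a property called *full spark* [3]. They also observe that an odd number $N$ of equally spaced vectors in the plane gives $2N$ solutions. Their study of ambiguity is confined to $K=2$.

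Later guarantees mostly concern generic matrices. Tsakiris et al. [4] obtain at most $K!$ candidates for generic $\Phi$, and Hong and Tsakiris [5] study uniqueness for generic Toeplitz matrices. Such statements give no guarantee for a prescribed symmetric design. Huang et al. [6] count the permutations of a vector that lie on a hyperplane, which is the regime where $K$ is close to $N$.

We prove the following for every real full-spark matrix with $K\ge2$.

- With all $N$ noiseless samples, there are at most $C^KK!\,N$ solutions, where $C$ is an absolute constant (Theorem 1).
- With only $M\ge K$ noiseless samples, there are $O_K(N^K/M^{K-1})$ solutions (Theorem 2). Under bounded noise, both theorems count balls that cover all consistent signals. The radius depends on the conditioning of $\Phi$.
- With all $N$ noiseless samples and $N$ large in terms of $K$, almost every signal has at most $2\lfloor K/2\rfloor N$ solutions (Theorem 3). This is attained in every dimension for infinitely many $N$ (Theorem 4).

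The closest earlier result that we know comes from incidence geometry. Once the noiseless problem is written in terms of points and hyperplanes, as in Section 3, Theorem 1.2 of Fox et al. [7] gives $O_{K,\delta}(N^{1+\delta})$ solutions for every $\delta>0$. We have not seen this consequence noted. Our bounds remove $\delta$ and determine the best constant valid for all $N$ up to a factor $C^K$. For typical signals they give the exact constant for large $N$. The method of partitioning space and then applying Cauchy–Schwarz is due to Clarkson et al. [8], and packing lemmas are used for incidence bounds in [7].

## 2. PROBLEM STATEMENT

We use the model of [1],

$$y=P\Phi x+\epsilon,\qquad \|\epsilon\|_\infty\le\epsilon_{\max},\tag{1}$$

where the unknown matrix $P$ selects and reorders $M$ of the $N$ entries. Throughout, $2\le K\le M\le N$, and $\phi_1,\dots,\phi_N\in\mathbb R^K$ are the rows of $\Phi$. Full spark is equivalent to the positivity of

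$$\sigma=\min_{|I|=K}\ \min_{\|u\|_2=1}\ \max_{i\in I}|\langle\phi_i,u\rangle|.$$

We put $\rho=2\epsilon_{\max}/\sigma$.

A row index $i$ and a sample value $v$ define a *band*

$$B(i,v)=\{x:|\langle\phi_i,x\rangle-v|\le\epsilon_{\max}\}.$$

A signal $x$ is *consistent* if there is an injection $\pi:\{1,\dots,M\}\to\{1,\dots,N\}$ with $x\in B(\pi(j),y_j)$ for all $j$. We fix one such $\pi$ for each consistent signal and call the $M$ pairs $(\pi(j),y_j)$ its *labeling*. When $\epsilon_{\max}=0$, consistent signals are called *solutions*.

A set of signals is *separated* if all its pairwise distances exceed $\rho$. We will bound the size of every finite separated set of consistent signals. Without noise, this bounds the number of solutions. With noise, the closed balls of radius $\rho$ around a maximal separated set cover all consistent signals.

## 3. COUNTING THE CONSISTENT SIGNALS

The noiseless planar case with $M=N$ is easy to see. Every solution lies on the ellipse $\|\Phi x\|=\|y\|$ and on one of the $N$ lines $\langle\phi_i,x\rangle=y_1$. Hence there are at most $2N$ solutions. In dimension $K$, the same reasoning only gives $2N^{K-1}$.

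Our argument uses all the samples at once. Two separated signals share very few labels. On the other hand, the signals can be divided into a few groups, each of which draws many of its labels from a small pool. Two lemmas turn these observations into a bound.

**Lemma 1.** *Let $\Phi$ have full spark and let $\|x-x'\|>\rho$. Then there are at most $K-1$ indices $i$ for which some band $B(i,v)$ contains both $x$ and $x'$.*

*Proof.* Each such index satisfies $|\langle\phi_i,x-x'\rangle|\le2\epsilon_{\max}$. If there were $K$ of them, we would have $\sigma\|x-x'\|\le2\epsilon_{\max}$. □

In particular, the tuple $(\pi(1),\dots,\pi(K))$ identifies a member of a separated set $X$ of consistent signals. This recovers the candidate count of GR,

$$|X|\le N^K.\tag{2}$$

The second lemma is a form of the classical Johnson bound.

**Lemma 2.** *Let $L_1,\dots,L_q$ be $t$-element subsets of a set $E$, where $t\ge1$ and $|E|\le t^2/K$. If any two of them share at most $K-1$ elements, then $q\le t$.*

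*Proof.* Let $d_u$ be the number of subsets containing $u\in E$. By Cauchy–Schwarz,

$$(qt)^2\le|E|\sum_u d_u^2\le\frac{t^2}{K}\big(qt+q^2(K-1)\big).$$

Thus $qK\le t+q(K-1)$. □

### 3.1. All Samples Observed

To form the groups we use Haussler's packing theorem [9]. Let $V\subseteq\{0,1\}^n$ have VC dimension at most $K$, meaning that no $K+1$ coordinates display all $2^{K+1}$ patterns. For an integer $1\le k\le n$, any subset of $V$ with pairwise Hamming distances at least $k$ has at most

$$e(K+1)(2en/k)^K\tag{3}$$

elements.

**Theorem 1.** *Let $\Phi$ have full spark and let $M=N$. For every $y$ and every $\epsilon_{\max}\ge0$, a separated set $X$ of consistent signals satisfies*

$$|X|\le e(K+1)(64eK)^K\,N.\tag{4}$$

Since $K^K\le e^KK!$, this is at most $C^KK!\,N$ for an absolute constant $C$.

*Proof.* If $N<16K$, use (2). Otherwise, sort the samples so that $y_1\le\dots\le y_N$, and put $\tau_j=(y_j+y_{j+1})/2$. Associate with each $x\in\mathbb R^K$ the $n=N(N-1)$ bits

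$$b_{ij}(x)=\mathbf 1\{\langle\phi_i,x\rangle>\tau_j\},$$

and let $p_i(x)=1+\sum_jb_{ij}(x)$. Then $y_{p_i(x)}$ is a sample nearest to $\langle\phi_i,x\rangle$. Because $M=N$, a consistent signal matches every row, so

$$x\in B(i,y_{p_i(x)})\quad\text{for all }i\text{ and all }x\in X.\tag{5}$$

The thresholds are ordered, so the Hamming distance between $b(x)$ and $b(x')$ equals $\sum_i|p_i(x)-p_i(x')|$.

We first check that the vectors $b(x)$ have VC dimension at most $K$. Given $K+1$ coordinates $(i_l,j_l)$, choose $c\ne0$ with $\sum_lc_l\phi_{i_l}=0$. The number

$$\gamma=\sum_lc_l\big(\langle\phi_{i_l},x\rangle-\tau_{j_l}\big)$$

does not depend on $x$. After replacing $c$ by $-c$ if needed, either $\gamma<0$, or $\gamma=0$ and some $c_l>0$. Consider the pattern that has a one exactly where $c_l>0$. It would make every term nonnegative, and every term with $c_l>0$ positive. Hence it does not occur.

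Now put $w=\lfloor N/(16K)\rfloor\ge N/(32K)$ and $k=Nw$. Choose a maximal subset of $X$ whose bit vectors have pairwise distances at least $k$, and call its members *centers*. As $n/k\le32K$, (3) allows at most $e(K+1)(64eK)^K$ centers. Assign each member of $X$ to a center at Hamming distance less than $k$.

Fix a center $x_0$ and let $t=\lceil N/2\rceil$. The pool

$$E=\{(i,p)\in\{1,\dots,N\}^2:|p-p_i(x_0)|<2w\}$$

has size at most $4wN\le N^2/(4K)\le t^2/K$. If $x$ is assigned to $x_0$, fewer than $N/2$ indices satisfy $|p_i(x)-p_i(x_0)|\ge2w$. We can therefore choose $t$ of the pairs $(i,p_i(x))$ inside $E$. By (5) and Lemma 1, the choices made for two different signals share at most $K-1$ pairs. By Lemma 2, at most $t\le N$ signals are assigned to $x_0$. Summing over the centers gives (4). □

### 3.2. Missing Samples

When $M<N$, different signals may use different rows, and we form the groups geometrically. A hyperplane *crosses* a set if it meets the set without containing it. We use the cutting theorem [10]: given $n$ hyperplanes and $r\ge1$, one can cover $\mathbb R^K$ by $O_K(r^K)$ relatively open convex cells, of dimensions $0$ to $K$, each crossed by at most $n/r$ of the hyperplanes. For $r>n$, the faces of the arrangement serve as cells.

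**Theorem 2.** *Let $\Phi$ have full spark and let $K\le M\le N$. For every $y$ and every $\epsilon_{\max}\ge0$, a separated set $X$ of consistent signals satisfies*

$$|X|\le C_K\,N\,(N/M)^{K-1},$$

*where $C_K$ depends only on $K$.*

*Proof.* If $M<2K$, use (2). Otherwise, put $t=M-K+1\ge M/2$.

The bands are bounded by at most $2NM$ hyperplanes $\langle\phi_i,x\rangle=v\pm\epsilon_{\max}$. No two rows are parallel, so each hyperplane comes from at most two pairs $(i,v)$. Apply the cutting theorem with $r=32KN/M$.

For a cell $\Delta$, let $E_\Delta$ consist of the pairs $(i,v)$ whose band meets $\Delta$ without containing it. By convexity, a bounding hyperplane of such a band crosses $\Delta$. Hence

$$|E_\Delta|\le\frac{4NM}{r}=\frac{M^2}{8K}\le\frac{t^2}{2K}.\tag{6}$$

Suppose that $\Delta$ contains at least two members of $X$. By Lemma 1, the bands containing $\Delta$ involve at most $K-1$ row indices. A labeling has $M$ distinct row indices, so the labeling of each $x\in X\cap\Delta$ has at least $t$ pairs in $E_\Delta$. Two labelings share at most $K-1$ pairs, again by Lemma 1. Lemma 2 now gives $|X\cap\Delta|\le t$.

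Thus every cell contains at most $M$ members of $X$, and $|X|=O_K(r^KM)$. □

Theorem 2 also describes the pruning stage of GR. Only $O_K(N^K/m^{K-1})$ distinct candidates can explain the first $m\ge K$ samples with distinct rows, whatever the order of the samples.

### 3.3. Complexity for Polynomial Signals

A short list need not be easy to find. For sampled polynomials, however, (6) puts each cell within reach of Sudan's decoding method [11]. The exponent of the running time then no longer depends on $K$.

**Corollary 1.** *Let $\phi_i=w_i(1,s_i,\dots,s_i^{K-1})$, with distinct rational $s_i$ and nonzero rational $w_i$. Let $y$ be rational, $\epsilon_{\max}=0$ and $M\ge\alpha N$, where $\alpha>0$. A randomized algorithm lists all solutions in expected time $C(K,\alpha)\,\ell^{c}$, where $\ell$ is the bit length of the input and $c$ is an absolute constant.*

*Proof.* If $M<2K$, then $N$ is bounded and exhaustive search suffices. Otherwise, take $t$ and $r\le32K/\alpha$ as above. With probability at least $1/2$, triangulating the arrangement of a random sample of $O_K(r\log r)$ hyperplanes gives cells with the required crossing bound [12]. We check this and repeat if necessary. The number of cells is bounded in terms of $K$ and $\alpha$.

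Test each zero-dimensional cell directly. For any other cell $\Delta$, apply Lemma 1 to two of its points. As before, every solution in $\Delta$ has at least $t$ pairs of its labeling in $E_\Delta$.

There are at least $t^2/(2(K-1))>|E_\Delta|$ monomials $s^az^b$ with $a+(K-1)b<t$. Linear algebra therefore gives a nonzero rational combination $Q(s,z)$ of them that vanishes at $(s_i,v/w_i)$ for all $(i,v)\in E_\Delta$.

A solution $x\in\Delta$ is rational, since it solves an invertible rational system. Put $f(s)=\sum_kx_ks^{k-1}$. Then $Q(s,f(s))$ has degree less than $t$ and at least $t$ distinct roots, so $z-f(s)$ divides $Q$. We factor $Q$ over the rationals in polynomial time [13] and test each resulting candidate by sorting its projections. □

## 4. AMBIGUITY OF TYPICAL SIGNALS

The equally spaced design of [1] is ambiguous for almost every signal. For this kind of ambiguity we can find the sharp constant. In this section $M=N$ and there is no noise.

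### 4.1. Upper Bound

The rows of a full-spark matrix are distinct and span $\mathbb R^K$. The invertible linear maps that permute them form a finite group $G$.

**Lemma 3.** *Let $\Phi$ have full spark. For $x$ outside a finite union of proper subspaces, the data $y=\Phi x$ have exactly $|G|$ solutions.*

*Proof.* For a permutation matrix $P$, consider the subspace $W_P=\{x:P\Phi x\in\operatorname{range}\Phi\}$. If $W_P=\mathbb R^K$, then $P\Phi=\Phi g^T$ for some $g\in G$. Take $x$ outside all proper subspaces $W_P$, and outside $\ker(g^T-I)$ for all $g\in G\setminus\{I\}$.

If $\Phi x'=P\Phi x$, then $x\in W_P$. Hence $W_P=\mathbb R^K$ and $x'=g^Tx$ for some $g\in G$. Conversely, the vectors $g^Tx$ are solutions, and they are distinct by the choice of $x$. □

By Jordan's theorem [14, Theorem 14.12], there is a number $J(K)$ such that every finite subgroup of $GL_K(\mathbb C)$ has a normal abelian subgroup of index at most $J(K)$. This number enters our result only through the threshold on $N$.

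**Theorem 3.** *Let $\Phi$ have full spark and let $N\ge K^KJ(K)$. Then $|G|\le2\lfloor K/2\rfloor N$. Consequently, for almost every $x$, the data $y=\Phi x$ have at most $2\lfloor K/2\rfloor N$ solutions.*

*Proof.* We may assume $|G|>N$. Then $G$ has a normal abelian subgroup $Z$ with $|Z|>K^K$. By full spark,

$$\text{an element of }G\text{ that fixes }K\text{ rows is the identity.}\tag{7}$$

*Step 1: a free orbit.* An element of $Z$ is determined by the images of $\phi_1,\dots,\phi_K$. Since $|Z|>K^K$, some row $a$ has a $Z$-orbit with at least $K$ elements. This orbit spans $\mathbb R^K$. As $Z$ is abelian, an element of $Z$ that fixes $a$ fixes the whole orbit. By (7), the rows $za$, $z\in Z$, are therefore distinct.

*Step 2: nonreal characters have small kernels.* Decompose $\mathbb C^K=\bigoplus_{\chi\in S}V_\chi$ into the nonzero joint eigenspaces of $Z$, and write $a=\sum_\chi a_\chi$. The vectors

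$$za=\sum_{\chi\in S}\chi(z)\,a_\chi$$

span $\mathbb C^K$. Hence $|S|=K$ and the $a_\chi$ form a basis.

Let $S'\subseteq S$ be the set of nonreal characters. It is nonempty, since otherwise all eigenvalues would be $\pm1$ and $|Z|\le2^K$. It consists of conjugate pairs, so $|S'|\le2\lfloor K/2\rfloor$.

Let $\chi\in S'$. For $z\in\ker\chi$, the coordinates of $za$ at $a_\chi$ and $a_{\bar\chi}$ are equal. These distinct rows thus lie in one hyperplane of $\mathbb C^K$. Any $K$ rows are independent over $\mathbb C$ as well as over $\mathbb R$, so

$$|\ker\chi|\le K-1.\tag{8}$$

*Step 3: the stabilizer of $a$ is small.* Let $H=\{h\in G:ha=a\}$. Since $Z$ is normal, $H$ permutes the eigenspaces. It acts on $S'$ by $(h\chi)(z)=\chi(h^{-1}zh)$.

Suppose that some $h\ne I$ in $H$ fixes some $\chi\in S'$. The map $z\mapsto h^{-1}zhz^{-1}$ is then a homomorphism from $Z$ to $\ker\chi$. An element $z$ of its kernel commutes with $h$, so $h(za)=za$. By (7) and Step 1, this kernel has at most $K-1$ elements. Together with (8), this gives $|Z|\le(K-1)^2$, a contradiction.

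Thus $H$ acts freely on $S'$, and $|H|\le|S'|$. Finally, $|G|=|Ga|\,|H|\le2\lfloor K/2\rfloor N$. □

### 4.2. A Matching Design

The proof suggests how to reach equality: the stabilizer of a row should permute all nonzero frequencies transitively. We therefore let these frequencies form a multiplicative subgroup. Full-spark harmonic frames are studied in [3], and full-spark orbits of semidirect products in [15].

**Theorem 4.** *Let $m=\lfloor K/2\rfloor$ and let $N$ be a prime with $N\equiv1\pmod{2m}$. There is a full-spark matrix with unit rows and $\Phi^T\Phi=(N/K)I$ for which almost every signal has at least $2mN$ solutions.*

*Proof.* Let $\Gamma$ be the subgroup of order $2m$ in $\mathbb F_N^\times$. It contains $-1$, so $\Gamma=\{\pm s_1,\dots,\pm s_m\}$. For $j\in\mathbb F_N$, define

$$\phi_j=\sqrt{\tfrac2K}\left(\cos\tfrac{2\pi s_1j}{N},\ \sin\tfrac{2\pi s_1j}{N},\ \dots,\ \cos\tfrac{2\pi s_mj}{N},\ \sin\tfrac{2\pi s_mj}{N}\right),$$

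and append the coordinate $1/\sqrt K$ if $K$ is odd. The rows have unit norm, and orthogonality of characters gives $\Phi^T\Phi=(N/K)I$.

Up to an invertible complex change of columns, $\Phi$ consists of the Fourier columns with frequencies in $\Gamma$, together with frequency $0$ if $K$ is odd. Chebotarëv's theorem states that every square submatrix of a Fourier matrix of prime order is invertible (see [3]). Hence $\Phi$ has full spark.

Consider the $2mN$ permutations $j\mapsto\lambda j+b$ with $\lambda\in\Gamma$ and $b\in\mathbb F_N$. Each sends the Fourier column of frequency $s$ to a multiple of the column of frequency $\lambda s$. They therefore preserve the range of $\Phi$ and give $2mN$ distinct elements of $G$. Lemma 3 completes the proof. □

By Dirichlet's theorem there are infinitely many such primes, so Theorem 3 is sharp in every dimension. For $K=2$ we have $\Gamma=\{\pm1\}$, and the construction is the equally spaced design of [1].

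## 5. EXAMPLES

The following examples test the remaining features of Theorems 1 and 2.

**Linear growth for every $N$.** Let $N\ge K\ge3$. The rows $(1,\cos(2\pi i/N),\sin(2\pi i/N))$ have full spark in $\mathbb R^3$, since no three points of a circle are collinear. Their dihedral symmetry gives data with at least $2N$ solutions. Now append $K-3$ columns, one at a time. Each new maximal minor is a nonzero linear form in the new column, so a generic choice keeps full spark. The old solutions, padded with zeros, remain solutions, also after samples are deleted. For fixed $K\ge3$ and $\alpha>0$, the largest possible number of solutions with $M\ge\alpha N$ samples is therefore $\Theta(N)$.

**The factor $K!$.** The $N=K+1$ vertices of a centered regular simplex have full spark, and every permutation of them is induced by a linear map. By Lemma 3, almost every signal has $(K+1)!=K!\,N$ solutions. The best constant in (4) that is valid for all $N$ thus lies between $K!$ and $C^KK!$.

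**Missing samples in the plane.** Let $K=2$ and $2\le M\le N/2$. Take $\phi_i=(1,i)$ and $y=(1,\dots,M)$. For integers $1\le b\le\lceil N/2\rceil$ and $1\le d\le N/(2M)$, the signal $(1-b/d,\ 1/d)$ gives the value $j$ on row $b+(j-1)d$. These are at least $N^2/(8M)$ distinct solutions, which matches Theorem 2 up to a constant.

**The role of full spark and of $\sigma$.** Let $K=2m\ge4$, and place a regular $n$-gon of unit vectors in each of $m$ orthogonal planes, so that $N=mn$. The symmetries of the planes act independently. A typical unit signal therefore has at least $(2N/m)^m$ solutions, and the linear bound fails without full spark.

Next, move each row by at most $\delta$ so that the matrix has full spark. All these signals stay consistent with the original data for $\epsilon_{\max}=\delta$, while their mutual distances do not depend on $\delta$. Taking $N$ large and then $\delta\to0$ shows that the radius $\rho$ cannot be replaced by $\epsilon_{\max}$ times a function of $N$ and $K$ alone.

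## 6. CONCLUSION

For full-spark matrices in fixed dimension, only $O(N)$ of the roughly $N^K$ candidates of GR can survive complete noiseless data. For typical signals and large $N$, the sharp bound is $2\lfloor K/2\rfloor N$, which extends the planar value $2N$.

Three questions remain open. We do not know whether this sharper bound holds for every signal once $N$ is large. We have not shown that Theorem 2 is tight when $K\ge3$ and $M=o(N)$. Finally, our running time with an exponent independent of $K$ is proved only for sampled polynomials with rational data, and not for general real full-spark matrices.
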